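\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[2]{\left\langle #1\right\rangle_{#2}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf The Optimal Actuator-sensor Pair for Unstable Symmetric Systems with Distinct Nonzero Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of choosing one actuator vector $b$ and one sensor vector $c$, of prescribed norms, so as to minimize the steady-state linear-quadratic-Gaussian (LQG) cost with identity weights and noise covariances. We solve it, for all values of the norms, when the system matrix is symmetric and unstable with distinct nonzero eigenvalues. The optimal pair is unique up to sign symmetries. It acts on the $m$ unstable modes and on at most one stable mode, the slowest, and the products $b_jc_j$ of its modal coordinates alternate in sign along these modes. The stable mode is used only if its decay rate is less than one third of the smallest growth rate, and this constant is sharp. When no stable mode is that slow, the gradient flow of the cost has exactly $4^{m-1}$ equilibria. All of them are local minima, and only $2^{m-1}$ are optimal. For a positive definite system matrix with bounded condition number, collocating the sensor with the actuator multiplies the cost by a factor exponential in the dimension. We also show that two suitably initialized runs of the gradient flow suffice to reach the global optimum.
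\end{abstract}

\section{Introduction}
The best performance that feedback can extract from a plant depends on where the input enters and on what is measured. When both can be chosen, they become design variables. We study this choice for the system
\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
dx_t = Ax_t\,dt + b\,u(t)\,dt + dW_t,\\
dy_t = c^\top x_t\,dt + dV_t,
\end{array}
\right.
\end{equation}
with state $x_t\in\R^n$, scalar input and output, and independent standard Wiener processes $W_t$ and $V_t$. Let $\Phi(b,c)$ be the least value of
$$
\lim_{T\to\infty}\mathbb{E}\left(\frac1T\int_0^T (x^\top x+u^2)\,dt\right)
$$
over output feedback laws. Chen~\cite{chen} posed the problem of minimizing $\Phi$ subject to $|b|^2=\epsilon$ and $|c|^2=\delta$, and derived a double bracket gradient flow for it. For $A$ negative definite with distinct eigenvalues and for small $\epsilon,\delta$, he sketched a proof that the flow has a single stable equilibrium, at which $b$ and $c$ both lie along the slowest mode. He left unstable matrices, and positive definite ones in particular, as an open problem.

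With several unstable modes, neither vector can be placed on a single mode, since every unstable mode has to be actuated and observed. One must then decide which modes to use, how to divide the two gains among them, and with which relative signs. We answer these questions for all $\epsilon,\delta>0$ and every unstable symmetric $A$ with distinct nonzero eigenvalues.

{\em Literature review.} Besides~\cite{chen}, the closest works are~\cite{belabbas} and~\cite{chenbelabbas}. Belabbas~\cite{belabbas} designs the sensor of a Kalman filter and proves generic uniqueness of the optimum for stable systems at low signal-to-noise ratio. Chen and Belabbas~\cite{chenbelabbas} find the actuator that minimizes the worst-case control energy for a positive definite $A$. Their argument uses the checkerboard sign pattern of an inverse Cauchy matrix, which also suggested the sign law proved here. Tr\'elat and Zuazua~\cite{trelat} recently studied the worst-case energy as a function of the actuator rank and the horizon. For a randomized observability criterion, Privat, Tr\'elat and Zuazua~\cite{privat} showed that optimal sensor domains for certain parabolic equations are determined by finitely many modes. Each of these works designs either the actuator or the sensor.

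For the joint LQG problem, Yang, Li, Shi and Chen~\cite{yang} give first-order conditions and an alternating algorithm, without a guarantee of global optimality. Selecting sensors for LQG control from a finite list is hard to approximate~\cite{tzoumas}. We know of no earlier determination of the global optimum of the joint problem for a class of systems with arbitrarily many unstable modes.

Several of our tools are classical: the return difference identity~\cite{kalman}, Poisson integrals as used in the study of feedback limitations~\cite{freudenberg}, and the logarithmic convexity behind geometric programming~\cite{duffin}. The computation in Lemma~\ref{lem:gain} is modeled on the squared eigenfunction identities of inverse scattering~\cite{deift}. We prove it directly.

{\em Outline of contribution and organization of the paper.} Section~II fixes the setting. Section~III contains the main result, Theorem~\ref{thm:main}. It gives the support and the signs of the optimal pairs, and it gives their magnitudes through at most $m+1$ scalar equations that have a unique solution, where $m$ is the number of unstable modes. Section~IV treats the gradient flow. Theorem~\ref{thm:landscape} counts its equilibria when no stable mode is very slow, and bounds the loss due to collocation when $A$ is positive definite. Theorem~\ref{thm:algorithm} gives an initialization that leads to the global optimum. Section~V concludes.

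\section{Preliminaries and problem formulation}

\subsection{Preliminaries about LQG control}
The problem is invariant under orthogonal changes of coordinates. We therefore assume throughout that
\begin{equation}\label{eq:A}
A=\diag(\lambda_1,\dots,\lambda_n),\qquad \lambda_1>\dots>\lambda_m>0>\lambda_{m+1}>\dots>\lambda_n,\qquad 1\le m\le n .
\end{equation}
If $m=n$, terms and conditions with index $m+1$ are to be omitted. A pair $(b,c)$ is {\em admissible} if~\eqref{eq:system} is stabilizable and detectable, that is, if $b_jc_j\ne0$ for all $j\le m$. The algebraic Riccati equations (AREs)
\begin{equation}\label{eq:ARE}
AK+KA-Kbb^\top K+I=0,\qquad A\Sigma+\Sigma A-\Sigma cc^\top\Sigma+I=0
\end{equation}
then have unique positive definite solutions, which are stabilizing and depend analytically on the data~\cite{lancaster}. With $k:=Kb$, the cost is (see~\cite{chen})
\begin{equation}\label{eq:Phi}
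\Phi(b,c)=\tr K+k^\top\Sigma k .
\end{equation}
The {\em return difference} of $(A,b)$ satisfies~\cite{kalman}
\begin{equation}\label{eq:return}
D(s):=1+\sum_j\frac{k_jb_j}{s-\lambda_j}=\frac{\det(sI-A+bk^\top)}{\det(sI-A)},\qquad D(s)D(-s)=1+\sum_j\frac{b_j^2}{\lambda_j^2-s^2}.
\end{equation}
The facts about the ARE and~\eqref{eq:return} hold for any stabilizable pair with a real diagonal system matrix.

\subsection{Problem formulation}
\noindent{\bf Joint actuator-sensor design problem.} Given $\epsilon,\delta>0$, determine the admissible pairs with $|b|^2=\epsilon$ and $|c|^2=\delta$ at which $\Phi$ is least.
\vspace{5pt}

We call these pairs {\em optimal} and write $\Phi^*$ for their cost. For any diagonal matrix $T$ with diagonal entries $\pm1$, the {\em sign symmetry} $(b,c)\mapsto(Tb,\pm Tc)$ preserves the cost. A pair is {\em $N$-alternating} if $b_j=c_j=0$ for $j>N$ and the numbers $b_1c_1,\dots,b_Nc_N$ are nonzero and alternate in sign.

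We set
$$
\ell_j:=|\lambda_j|,\qquad L:=\diag(\ell_1,\dots,\ell_n),\qquad \Psi:=\left[\frac1{\ell_i+\ell_j}\right]_{ij},\qquad \theta_j:=\prod_{i\le m,\ i\ne j}\frac{\ell_j-\ell_i}{\ell_j+\ell_i}.
$$
The matrix $\Psi$ is the Gram matrix of the functions $e^{-\ell_jt}$ on $(0,\infty)$. Hence it is positive semidefinite and its leading $m\times m$ block is positive definite. Note that $|\theta_j|\le1$. Also, $\sgn\theta_j=(-1)^{j-1}$ for $j\le m$, and the same holds for $j=m+1$ if $\ell_{m+1}<\ell_m$.

\subsection{Poisson averages}
For $\ell>0$, a function $f$ on $(0,\infty)$, and $v\in\R^n$, let
$$
\av{f}{\ell}:=\frac2\pi\int_0^\infty\frac{\ell f(\omega)}{\ell^2+\omega^2}\,d\omega=\frac2\pi\int_0^\infty\frac{f(\ell\omega)}{1+\omega^2}\,d\omega,\qquad S_v(\omega):=\sum_j\frac{2\ell_jv_j}{\ell_j^2+\omega^2}.
$$
Thus $\av{\cdot}{\ell}$ is a probability average, $\av{\log\omega}{\ell}=\log\ell$, and
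\begin{equation}\label{eq:sumrule}
\sum_jv_j\av{f}{\ell_j}=\frac1\pi\int_0^\infty S_vf\,d\omega .
\end{equation}
{\em Poisson's formula} states that $\log|G(\ell)|=\av{\log|G(\ii\omega)|}{\ell}$ for every real rational function $G$ with no zero or pole in $\operatorname{Re}s\ge0$.

Let $p\in\R^n$ be nonzero with $p\ge0$ entrywise. There is a unique $t_\epsilon>0$ such that
\begin{equation}\label{eq:t}
\frac2\pi\int_0^\infty\omega\arctan\frac{t_\epsilon S_p(\omega)}{\omega}\,d\omega=\epsilon,
\end{equation}
because the left side increases strictly and continuously from $0$ to $\infty$ with $t_\epsilon$. Define
\begin{equation}\label{eq:U}
w_\epsilon(\omega):=\frac{\omega^2}{\omega^2+t_\epsilon^2S_p(\omega)^2},\qquad U_\epsilon(\ell):=\exp\av{\tfrac12\log(1-w_\epsilon)}{\ell},\qquad U:=\sqrt{U_\epsilon U_\delta},
\end{equation}
where $t_\delta,w_\delta,U_\delta$ are defined with $\delta$ in place of $\epsilon$. Further, let
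$$
F_p(\ell):=\exp\av{\tfrac12\log S_p}{\ell},\qquad R(\ell):=F_p(\ell)/U(\ell).
$$
The vector $p$ will usually come from a vector $\xi\in\R^n$ through
\begin{equation}\label{eq:Fp}
F(s):=\sum_j\frac{\xi_j}{s+\ell_j},\qquad p_j:=\xi_jF(\ell_j)=\xi_j(\Psi\xi)_j .
\end{equation}
The identity
\begin{equation}\label{eq:pf}
\frac1{(s+\ell_i)(\ell_j-s)}=\frac1{\ell_i+\ell_j}\left(\frac1{s+\ell_i}+\frac1{\ell_j-s}\right)
\end{equation}
then gives
\begin{equation}\label{eq:FF}
F(s)F(-s)=\sum_j\frac{2\ell_jp_j}{\ell_j^2-s^2},\qquad |F(\ii\omega)|^2=S_p(\omega).
\end{equation}

\begin{lemma}\label{lem:poisson}
Let $p\ge0$ be nonzero.
\begin{enumerate}
\item[(a)] If $p$ comes from $\xi$ through~\eqref{eq:Fp}, then $|F(\ell)|\le F_p(\ell)$ for all $\ell>0$. If $\xi\ge0$, then $F(\ell)=F_p(\ell)$.
\item[(b)] For every $j$, we have $\sqrt{2\ell_jp_j}/(\ell+\ell_j)\le F_p(\ell)\le\sqrt{S_p(0)}$.
\item[(c)] We have $U_\epsilon(\ell)<1$. For fixed $\ell$, $U_\epsilon(\ell)$ has a positive lower bound that is independent of $p$ and tends to $1$ as $\epsilon\to\infty$.
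\item[(d)] The function $\ell\mapsto\ell R(\ell)$ is strictly increasing.
\item[(e)] If $R(\ell_m)\le p_m$, and $2\ell_jR(\ell_j)\le|\theta_j|$ for some $j>m$, then
$$
U(\ell_j)U(\ell_m)\ge\frac{2\ell_j}{\ell_j+\ell_m}\qquad\text{and}\qquad \ell_j<\frac{\ell_m}{3}.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $F$ has no pole in $\operatorname{Re}s\ge0$ and, by~\eqref{eq:FF}, no imaginary zero. Reflecting its right half-plane zeros across the imaginary axis preserves $|F(\ii\omega)|$ and does not decrease $|F(\ell)|$. Now apply Poisson's formula. If $\xi\ge0$, then $\operatorname{Re}F>0$ on $\operatorname{Re}s\ge0$, so there is no zero to reflect.

(b) Use $2\ell_jp_j/|\ii\omega+\ell_j|^2\le S_p(\omega)\le S_p(0)$ and Poisson's formula.

(c) The first claim holds since $w_\epsilon>0$. Scaling $p$ does not change $t_\epsilon S_p$, so assume $\sum_jp_j=1$. From~\eqref{eq:t} and $\arctan r\le r$ we get $t_\epsilon\ge\epsilon/2$. Hence $t_\epsilon S_p\ge\epsilon\min_j\ell_j/(\max_j\ell_j^2+\omega^2)$. Insert this in~\eqref{eq:U} and use dominated convergence.

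(d) We have $\ell F_p(\ell)=\exp\av{\frac12\log(\omega^2S_p)}{\ell}$. The functions $\omega^2S_p$, $w_\epsilon$ and $w_\delta$ are strictly increasing in $\omega$. So $\ell F_p(\ell)$ increases strictly and $U(\ell)$ decreases.

(e) By (b), $F_p(\ell_j)F_p(\ell_m)\ge p_m/(\ell_j+\ell_m)$. Multiplying the two hypotheses and dividing by $p_m>0$ gives
$$
\frac{2\ell_j}{\ell_j+\ell_m}\le|\theta_j|\,U(\ell_j)U(\ell_m).
$$
Since $|\theta_j|\le|\ell_j-\ell_m|/(\ell_j+\ell_m)\le1$ and $U<1$, we obtain the first claim and $2\ell_j<|\ell_j-\ell_m|$. The latter means $\ell_j<\ell_m/3$.
\end{proof}

\section{The optimal actuator-sensor pair}

\subsection{Solution space and main result}
We parametrize $b$ by the feedback gain it would produce for the stable matrix $-L$. Let
$$
P(g):=(2L)^{-1}-\diag(g)\Psi\diag(g),\qquad \mathcal G:=\{g\in\R^n\mid P(g)\text{ is positive definite}\},
$$
and for $g\in\mathcal G$ let $\mathcal B(g):=P(g)^{-1}g$ and $E(g):=|\mathcal B(g)|^2$. We also write $a_j:=2\ell_jg_j^2$.

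\begin{lemma}\label{lem:coord}
The map $\mathcal B:\mathcal G\to\R^n$ is a diffeomorphism. If $g\in\mathcal G$ and $|g'_j|\le|g_j|$ for all $j$, then $g'\in\mathcal G$. For $b=\mathcal B(g)$ we have
\begin{equation}\label{eq:bH}
b_j=2\ell_jg_jH_j,
\end{equation}
where $H_j$ is a power series in $a$, convergent on $\mathcal G$, with nonnegative coefficients and constant term $1$. Hence $E=\sum_j2\ell_ja_jH_j^2$ is a power series in $a$ with nonnegative coefficients and linear part $\sum_j2\ell_ja_j$.
\end{lemma}

\begin{proof}
The matrix $P(g)$ is the unique solution of $LP+PL=I-gg^\top$. So $g\in\mathcal G$ and $b=\mathcal B(g)$ hold exactly when $g=Pb$, with $P$ the positive definite solution of the ARE for $(-L,b)$. This gives the first claim.

The condition $g\in\mathcal G$ says that the entrywise nonnegative matrix $\Psi\diag(a)$ has spectral radius less than one. This persists when the $a_j$ decrease.

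Let $H(s):=1+\sum_jg_jb_j/(s+\ell_j)$ be the return difference of $(-L,b)$, and let $H_j:=H(\ell_j)$. The $j$th entry of $g=P(g)b$ is~\eqref{eq:bH}. Hence
\begin{equation}\label{eq:H}
H(s)=1+\sum_j\frac{a_jH_j}{s+\ell_j},\qquad \mathbf H:=(H_j)_j=(I-\Psi\diag(a))^{-1}\mathbf 1 .
\end{equation}
The Neumann series of the inverse gives the remaining claims.
\end{proof}

From now on $b=\mathcal B(g)$ and $c=\mathcal B(h)$, and we identify $(b,c)$ with $(g,h)$. By~\eqref{eq:bH}, $b_j$ and $g_j$ have the same sign, and $\mathcal B$ commutes with sign changes. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $A$ satisfy~\eqref{eq:A} and let $\epsilon,\delta>0$. There is exactly one nonzero vector $\xi\ge0$ such that
\begin{equation}\label{eq:xi}
\left\{
\begin{array}{ll}
\xi_j=\dfrac1{|\theta_j|\,U(\ell_j)}, & j\le m,\\[10pt]
\xi_{m+1}=\max\Big\{0,\ |\theta_{m+1}|\,U(\ell_{m+1})-\displaystyle\sum_{j\le m}\frac{2\ell_{m+1}\xi_j}{\ell_{m+1}+\ell_j}\Big\}, &\\[12pt]
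\xi_j=0, & j>m+1,
\end{array}
\right.
\end{equation}
where $U$ is obtained from $\xi$ through~\eqref{eq:Fp}, \eqref{eq:t} and~\eqref{eq:U}. Let $N\in\{m,m+1\}$ be the number of positive entries of $\xi$. Then the following hold.
\begin{enumerate}
\item The vectors $g^*,h^*$ with entries
$$
g_j^*=\sqrt{\frac{\xi_jU_\epsilon(\ell_j)}{2\ell_jF(\ell_j)}},\qquad h_j^*=\sqrt{\frac{\xi_jU_\delta(\ell_j)}{2\ell_jF(\ell_j)}}
$$
belong to $\mathcal G$. A pair $(b,c)$ is optimal if and only if it is $N$-alternating and $|b_j|=\mathcal B(g^*)_j$, $|c_j|=\mathcal B(h^*)_j$ for all $j$. In particular, the optimal pair is unique up to sign symmetries.
\item The optimal cost is
\begin{equation}\label{eq:value}
\Phi^*=-\frac12\tr A^{-1}+\sum_{i,j\le m}\frac{\xi_i\xi_j}{\lambda_i+\lambda_j}-\frac{\xi_{m+1}^2}{2\ell_{m+1}} .
\end{equation}
\item If $N=m+1$, then $|\lambda_{m+1}|<\lambda_m/3$.
\end{enumerate}
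\end{theorem}

\begin{remark}
The optimal pair does not depend on $\lambda_{m+2},\dots,\lambda_n$. If $A$ is a modal truncation of a reaction-diffusion operator and satisfies~\eqref{eq:A}, the design therefore stops changing once all unstable modes and the first stable mode are retained. Note also that the optimal pair can be taken collocated, with $c$ parallel to $b$, only when $N=1$.
\end{remark}

Letting the gains grow gives a closed formula for what one actuator and one sensor can achieve.

\begin{corollary}\label{cor:limit}
The infimum of $\Phi$ over all admissible pairs, of any norms, is given by~\eqref{eq:value}, with $\xi$ obtained by setting $U\equiv1$ in~\eqref{eq:xi}. If $m=1$ and $|\lambda_2|<\lambda_1/3$, then $N=2$ for all sufficiently large $\epsilon$ and $\delta$. Thus the constant $1/3$ is sharp.
\end{corollary}

The rest of the section proves these two statements.

\subsection{The cost and the gain in the new coordinates}
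The cost depends on a pair only through the products $\zeta_j:=\theta_jg_jh_j$.

\begin{lemma}\label{lem:cost}
For an admissible pair, $\Phi=-\frac12\tr A^{-1}+J(\zeta)$, where
\begin{equation}\label{eq:J}
J(\zeta):=\max\Big\{\sum_{j\le m}\frac{\xi_j}{\ell_j\zeta_j}-\xi^\top\Psi\xi\ \Big|\ \xi\in\R^n,\ \xi_j=\zeta_j\text{ for }j>m\Big\}.
\end{equation}
The maximizer $\xi$ is unique. With $F$ and $p$ as in~\eqref{eq:Fp}, it is determined by $2\ell_j\zeta_jF(\ell_j)=1$ for $j\le m$, and
\begin{equation}\label{eq:dJ}
J=\sum_{j\le m}p_j-\sum_{j>m}p_j,\qquad \zeta_j\frac{\partial J}{\partial\zeta_j}=-2p_j\quad(\text{all }j),\qquad \frac{\partial J}{\partial\zeta_j}=-2F(\ell_j)\quad(j>m).
\end{equation}
\end{lemma}

\begin{proof}
The objective in~\eqref{eq:J} is a strictly concave quadratic in $\xi_1,\dots,\xi_m$. The equations for its maximizer and~\eqref{eq:dJ} follow by differentiation. It remains to identify $\Phi$. Both sides are continuous in $(A,b,c)$, so we may assume that the $\ell_j$ are distinct and that $b$ and $c$ have no zero entry.

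Let $f:=\Sigma c$ and $z_j:=k_jf_j$. By~\eqref{eq:ARE}, $K_{ij}=(k_ik_j-I_{ij})/(\lambda_i+\lambda_j)$ and $\Sigma_{ij}=(f_if_j-I_{ij})/(\lambda_i+\lambda_j)$. Substituting in~\eqref{eq:Phi},
\begin{equation}\label{eq:z}
\Phi=-\frac12\tr A^{-1}+\sum_{i,j}\frac{z_iz_j}{\lambda_i+\lambda_j}.
\end{equation}

By~\eqref{eq:return}, the closed-loop characteristic polynomials $\chi$ of $(A,b)$ and of $(-L,b)$ have the same product $\chi(s)\chi(-s)$. Both are monic and Hurwitz, so they coincide. Therefore $D=H/\Theta$, where
$$
\Theta(s):=\prod_{i\le m}\frac{s-\ell_i}{s+\ell_i}.
$$
The residue of $1/\Theta$ at $\ell_j$ is $2\ell_j/\theta_j$ for $j\le m$, and $1/\Theta(-\ell_j)=\theta_j$ for $j>m$. Comparing residues in $D=H/\Theta$ and using~\eqref{eq:bH}, we find $k_j=1/(\theta_jg_j)$ for $j\le m$ and $k_j=\theta_jg_j$ for $j>m$. The same formulas relate $f$ to $h$. So
\begin{equation}\label{eq:zzeta}
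z_j=\frac1{\theta_j\zeta_j}\quad(j\le m),\qquad z_j=\theta_j\zeta_j\quad(j>m).
\end{equation}

The strictly proper function $G:=F/\Theta$ has poles only at the $\lambda_j$, and by~\eqref{eq:zzeta} its residues are the $z_j$. Thus $G(s)=\sum_jz_j/(s-\lambda_j)$. Since $\Theta(s)\Theta(-s)=1$,
$$
\sum_{i,j}\frac{z_iz_j}{\lambda_i+\lambda_j}=-\sum_jz_jG(-\lambda_j)=-\sum_j\operatorname*{Res}_{s=\lambda_j}F(s)F(-s)=\sum_{j\le m}p_j-\sum_{j>m}p_j ,
$$
where the last step uses~\eqref{eq:FF}.
\end{proof}

Next we express the gain and its derivatives by integrals over frequency.

\begin{lemma}\label{lem:gain}
Let $g\in\mathcal G$ be nonzero and let $q_j:=\frac12a_j\,\partial E/\partial a_j=\frac14g_j\,\partial E/\partial g_j$. Then $q\ge0$, the vectors $q$ and $g$ have the same support, and
\begin{equation}\label{eq:gain}
\frac{\partial E}{\partial a_j}=2\exp\av{\tfrac12\log(\omega^2+S_q^2)}{\ell_j}\quad(\text{all }j),\qquad E=\frac2\pi\int_0^\infty\omega\arctan\frac{S_q}{\omega}\,d\omega .
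\end{equation}
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:coord}. Let $\Gamma:=(I-\Psi\diag(a))^{-1}$, which has nonnegative entries, and let $\rho:=\sum_ja_jH_j>0$. Define
$$
\tilde{\mathbf H}=(\tilde H_j)_j:=\Gamma(L+\rho I)\mathbf 1,\qquad \tilde H(s):=s+\rho+\sum_j\frac{a_j\tilde H_j}{s+\ell_j},
$$
so that $\tilde H(\ell_j)=\tilde H_j$. From $L\Psi+\Psi L=\mathbf 1\mathbf 1^\top$ and~\eqref{eq:H}, we have $(I+\Psi\diag(a))L\mathbf H=(L+\rho I)\mathbf 1$. Hence
$$
\tilde{\mathbf H}=L\mathbf H+2\Gamma\Psi\diag(a)L\mathbf H .
$$
Now $\partial\mathbf H/\partial a_j=H_j\Gamma\Psi e_j$, with $e_j$ the $j$th basis vector, and $\Gamma\Psi$ is symmetric. Differentiating $E=\sum_i2\ell_ia_iH_i^2$ gives
$$
\frac{\partial E}{\partial a_j}=2\ell_jH_j^2+4H_j\big(\Gamma\Psi\diag(a)L\mathbf H\big)_j=2H_j\tilde H_j .
$$
So $q_j=a_jH_j\tilde H_j$. Multiplying out with~\eqref{eq:pf},
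$$
H(s)\tilde H(-s)=-s+\sum_ja_jH_j\tilde H_j\left(\frac1{s+\ell_j}+\frac1{\ell_j-s}\right),
$$
and therefore $|H(\ii\omega)\tilde H(\ii\omega)|^2=\omega^2+S_q^2$. Both $H$ and $\tilde H$ have positive real part on $\operatorname{Re}s\ge0$. Poisson's formula for $H\tilde H$ is the first identity in~\eqref{eq:gain}.

For the second, replace $a$ by $\tau a$ with $0<\tau\le1$, and let a dot denote $d/d\tau$. On the support of $g$, the first identity reads $\log a_j=\log q_j-\av{\frac12\log(\omega^2+S_q^2)}{\ell_j}$. By~\eqref{eq:sumrule},
$$
\dot E=2\sum_{a_j>0}q_j\frac{\dot a_j}{a_j}=\frac2\pi\int_0^\infty S_{\dot q}\left(1-\frac{S_q^2}{\omega^2+S_q^2}\right)d\omega=\frac{d}{d\tau}\,\frac2\pi\int_0^\infty\omega\arctan\frac{S_q}\omega\,d\omega .
$$
Both $E$ and the last integral tend to zero with $\tau$, so they are equal.
\end{proof}

\subsection{The set of equilibria}
An {\em equilibrium} is an admissible critical point of $\Phi$ on $\{|b|^2=\epsilon,\ |c|^2=\delta\}$. At such a point there are multipliers $\nu,\nu'$ for which the Lagrangian $J+\nu E(g)+\nu'E(h)$ is stationary in $(g,h)$. To each admissible pair we attach $\xi$, $F$ and $p$ as in Lemma~\ref{lem:cost}.

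\begin{proposition}\label{prop:critical}
At an equilibrium we have $\nu,\nu'>0$ and $p\ge0$, and the vectors $p,b,c$ have the same support. For all $j$,
\begin{equation}\label{eq:gp}
\nu\frac{\partial E}{\partial a_j}(g)=\frac{F_p(\ell_j)^2}{U_\epsilon(\ell_j)},\qquad g_j^2=\frac{p_jU_\epsilon(\ell_j)}{2\ell_jF_p(\ell_j)^2},
\end{equation}
and likewise with $\nu',h,\delta$. With $\beta_j:=|F(\ell_j)|/F_p(\ell_j)\le1$,
\begin{equation}\label{eq:crit}
R(\ell_j)=\beta_j|\theta_j|\,p_j\quad(j\le m),\qquad 2\ell_jR(\ell_j)=\beta_j|\theta_j|\quad(j>m,\ p_j>0).
\end{equation}
Consequently, $b_j=c_j=0$ for every $j>m$ with $\ell_j\ge\ell_m/3$.
\end{proposition}

\begin{proof}
Multiply the stationarity condition for $g_j$ by $g_j$. By~\eqref{eq:dJ}, the result is $p=2\nu q$. Since $\Psi$ is positive semidefinite and $(\Psi\xi)_1=F(\ell_1)\ne0$, we have $\sum_jp_j=\xi^\top\Psi\xi>0$. Hence $\nu>0$, $p\ge0$, and $p$ has the support of $g$.

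The second identity in~\eqref{eq:gain} shows that $t_\epsilon=1/(2\nu)$. Since $\omega^2+S_q^2=t_\epsilon^2S_p^2/(1-w_\epsilon)$, the first identity in~\eqref{eq:gain} becomes the first formula in~\eqref{eq:gp}. The second formula follows from $p_j=\nu a_j\,\partial E/\partial a_j$. The same argument applies to $h$. Thus
$$
|\zeta_jF(\ell_j)|=\frac{\beta_j|\theta_j|\,p_j}{2\ell_jR(\ell_j)} .
$$
The left side equals $1/(2\ell_j)$ for $j\le m$ and $p_j$ for $j>m$, which gives~\eqref{eq:crit}. The bound $\beta_j\le1$ is Lemma~\ref{lem:poisson}(a), and the last claim follows from Lemma~\ref{lem:poisson}(e).
\end{proof}

Suppose that $\xi\ge0$ at an equilibrium and that $p_j=0$ for some $j>m$. The $(g_j,h_j)$-plane is then tangent to the constraint set. By~\eqref{eq:dJ} and~\eqref{eq:gp}, the quadratic part of the Lagrangian on this plane is
\begin{equation}\label{eq:second}
2\ell_jF(\ell_j)^2\left(\frac{g_j^2}{U_\epsilon(\ell_j)}+\frac{h_j^2}{U_\delta(\ell_j)}\right)-2F(\ell_j)\,\theta_jg_jh_j .
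\end{equation}
This form is positive semidefinite if and only if $2\ell_jR(\ell_j)\ge|\theta_j|$.

\subsection{Signs and support of an optimal pair}

\begin{lemma}\label{lem:exist}
On the set of admissible pairs with $|b|^2\le\epsilon$ and $|c|^2\le\delta$, the sublevel sets of $\Phi$ are compact. The minimizers of $\Phi$ on this set are exactly the optimal pairs.
\end{lemma}

\begin{proof}
By~\eqref{eq:bH}, $|\zeta_j|\le|b_jc_j|/(4\ell_j^2)$. Taking $\xi_j=\sgn\zeta_j$ for $j\le m$ in~\eqref{eq:J} gives $J\ge\sum_{j\le m}4\ell_j/|b_jc_j|-C$, where $C$ depends only on $A,\epsilon,\delta$. This proves compactness. A minimizer is an equilibrium for its own norms. If one of the inequalities were strict, its multiplier would vanish, contrary to Proposition~\ref{prop:critical}.
\end{proof}

To compare pairs with different signs, we change the signs and shrink some entries at the same time.

\begin{lemma}\label{lem:rectify}
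Let $(g,h)$ be admissible. Let $\eta$ maximize
$$
Q(\eta):=\sum_{j\le m}\frac{\eta_j}{\ell_j|\zeta_j|}-\eta^\top\Psi\eta
$$
subject to $\eta\ge0$ and $\eta_j=|\zeta_j|$ for $j>m$. Then there is an admissible pair $(g^+,h)$, with $E(g^+)\le E(g)$, for which the maximizer in~\eqref{eq:J} is $\eta$ and the maximum is $Q(\eta)$.
\end{lemma}

\begin{proof}
For $j\le m$, optimality of $\eta$ gives $2\ell_j(\Psi\eta)_j\ge1/|\zeta_j|$, with equality if $\eta_j>0$. Set $\zeta_j^+:=1/(2\ell_j(\Psi\eta)_j)\in(0,|\zeta_j|]$ for $j\le m$, and $\zeta_j^+:=|\zeta_j|$ for $j>m$. Let $g_j^+:=g_j\zeta_j^+/\zeta_j$ if $\zeta_j\ne0$, and $g_j^+:=g_j$ otherwise. By Lemma~\ref{lem:coord}, $g^+\in\mathcal G$ and $E(g^+)\le E(g)$. The products of the new pair are the $\zeta_j^+$, and $\eta$ satisfies the equations for the maximizer in Lemma~\ref{lem:cost}. Finally, $\eta_j/\zeta_j^+=\eta_j/|\zeta_j|$ for $j\le m$, so $J(\zeta^+)=Q(\eta)$.
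\end{proof}

\begin{proposition}\label{prop:necessary}
Let $(b,c)$ be optimal. After replacing $c$ by $-c$ if necessary, we have $\zeta\ge0$, $\xi\ge0$, and
\begin{equation}\label{eq:psystem}
\left\{
\begin{array}{ll}
R(\ell_j)=|\theta_j|\,p_j, & j\le m,\\
2\ell_{m+1}R(\ell_{m+1})\ge|\theta_{m+1}|, & \text{with equality if }p_{m+1}>0,\\
p_j=0, & j>m+1 .
\end{array}
\right.
\end{equation}
\end{proposition}

\begin{proof}
Take $\eta$ and $g^+$ from Lemma~\ref{lem:rectify}, and let $\tilde\eta_j:=\sgn(\zeta_j)\eta_j$. The vector $\tilde\eta$ is feasible in~\eqref{eq:J}. Since $\Psi$ has positive entries,
$$
J(\zeta)\ \ge\ \sum_{j\le m}\frac{\eta_j}{\ell_j|\zeta_j|}-\tilde\eta^\top\Psi\tilde\eta\ \ge\ Q(\eta).
$$
By Lemma~\ref{lem:exist}, both inequalities are equalities and $(g^+,h)$ is optimal. Proposition~\ref{prop:critical}, applied to $(g^+,h)$, shows that $\eta_j>0$ for $j\le m$. Equality in the second inequality now forces all nonzero $\zeta_j$ to have one sign, which we may take positive. Equality in the first then gives $\xi=\eta\ge0$.

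By Lemma~\ref{lem:poisson}(a), $\beta_j=1$ for all $j$. So~\eqref{eq:crit} gives the first line of~\eqref{eq:psystem}. At a minimizer the forms~\eqref{eq:second} are positive semidefinite. Hence $2\ell_jR(\ell_j)\ge|\theta_j|$ for every $j>m$, with equality if $p_j>0$.

Suppose that $p_j>0$ for some $j>m+1$. Then $\ell_{m+1}<\ell_j<\ell_m/3$ by Proposition~\ref{prop:critical}. The function $|\Theta|$ decreases on $[0,\ell_m]$, so $|\theta_j|\le|\theta_{m+1}|$. By Lemma~\ref{lem:poisson}(d),
$$
2\ell_{m+1}R(\ell_{m+1})<2\ell_jR(\ell_j)=|\theta_j|\le|\theta_{m+1}|,
$$
a contradiction.
\end{proof}

\subsection{Uniqueness}
The following estimate will control the one stable mode that remains.

\begin{lemma}\label{lem:compare}
Let $p\ge0$ be nonzero, $\ell>0$ and $\tau\ge1$. If $\av{w_\epsilon+w_\delta}{\ell}\ge1$, then $U(\ell)U(\tau\ell)\le1/(1+\tau)$.
\end{lemma}

\begin{proof}
Write $\av{w_\epsilon}{\ell}=\alpha/(1+\alpha)$ with $\alpha>0$, and let $\bar w(\omega):=\alpha^2\omega^2/(\ell^2+\alpha^2\omega^2)$. Direct integration gives $\av{\bar w}{\sigma\ell}=\sigma\alpha/(1+\sigma\alpha)$ for all $\sigma>0$.

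The difference $w_\epsilon-\bar w$ has the sign of $1/(t_\epsilon S_p)-\alpha/\ell$, which is strictly increasing in $\omega$. Since $\av{w_\epsilon-\bar w}{\ell}=0$, the difference changes sign exactly once, from negative to positive, at some $\omega_0$. For $\sigma\ge1$, the ratio $r(\omega):=\sigma(\ell^2+\omega^2)/(\sigma^2\ell^2+\omega^2)$ of the two Poisson kernels is nondecreasing. Hence
$$
\av{w_\epsilon-\bar w}{\sigma\ell}=\av{(r-r(\omega_0))(w_\epsilon-\bar w)}{\ell}\ge0 .
$$
For $f:=-\frac12\log(1-w_\epsilon)$ we have $\omega f'=w_\epsilon(1-\omega S_p'/S_p)\in[w_\epsilon,3w_\epsilon]$. Therefore, for $\sigma\ge1$,
$$
-\frac{d}{d\sigma}\log U_\epsilon(\sigma\ell)=\frac1\sigma\av{\omega f'}{\sigma\ell}\ge\frac{\alpha}{1+\sigma\alpha}.
$$
Integration gives $U_\epsilon(\tau\ell)\le U_\epsilon(\ell)(1+\alpha)/(1+\tau\alpha)$. By Jensen's inequality, $U_\epsilon(\ell)^2\le\av{1-w_\epsilon}{\ell}=1/(1+\alpha)$. Thus
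$$
U_\epsilon(\ell)U_\epsilon(\tau\ell)\le\frac1{1+\tau\alpha}.
$$
The same holds for $\delta$, with some $\alpha'$ in place of $\alpha$. The hypothesis is equivalent to $\alpha\alpha'\ge1$, which implies $(1+\tau\alpha)(1+\tau\alpha')\ge(1+\tau)^2$.
\end{proof}

\begin{proposition}\label{prop:unique}
The system~\eqref{eq:psystem} has exactly one nonzero solution $p\ge0$.
\end{proposition}

\begin{proof}
A solution exists by Lemma~\ref{lem:exist} and Proposition~\ref{prop:necessary}. We prove uniqueness in three steps, considering only vectors $p$ that vanish beyond index $m+1$.

{\em 1. The derivative of $\log R$.} Let $M_{ij}:=\partial\log R(\ell_i)/\partial p_j$. For a direction $v$, put $\phi:=S_v/S_p$. This function is bounded, so we may differentiate under the integrals. For the same reason, all our formulas extend smoothly to slightly negative $p_{m+1}$. Differentiating~\eqref{eq:t}, the derivative of $\log t_\epsilon$ along $v$ is $-\phi_\epsilon$, where $\phi_\epsilon$ is the mean of $\phi$ for the weight $w_\epsilon S_p\,d\omega$. It follows that
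$$
(Mv)_i=\tfrac12\av{\phi-w_\epsilon(\phi-\phi_\epsilon)-w_\delta(\phi-\phi_\delta)}{\ell_i}.
$$
If $\tilde\phi$ corresponds to a second direction $\tilde v$, then~\eqref{eq:sumrule} gives
\begin{equation}\label{eq:M}
\tilde v^\top Mv=\frac1{2\pi}\int_0^\infty S_p\Big[\tilde\phi\phi-w_\epsilon(\tilde\phi-\tilde\phi_\epsilon)(\phi-\phi_\epsilon)-w_\delta(\tilde\phi-\tilde\phi_\delta)(\phi-\phi_\delta)\Big]d\omega .
\end{equation}
In particular, $M$ is symmetric.

{\em 2. The unstable modes.} Fix $y:=p_{m+1}\ge0$. The first line of~\eqref{eq:psystem} asks for a zero of the map
$$
(p_1,\dots,p_m)\mapsto\big(\log(|\theta_j|p_j)-\log R(\ell_j)\big)_{j\le m}
$$
on the open positive orthant. Its Jacobian is $Z:=\diag(1/p_j)_{j\le m}-[M_{ij}]_{i,j\le m}$. For $v$ supported on $\{1,\dots,m\}$, formula~\eqref{eq:M} and the Cauchy--Schwarz inequality give
$$
v^\top Mv\le\frac1{2\pi}\int_0^\infty\frac{S_v^2}{S_p}\,d\omega\le\frac12\sum_{j\le m}\frac{v_j^2}{p_j}.
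$$
So $Z$ is positive definite. The map is thus strictly monotone and has at most one zero.

At a zero, Lemma~\ref{lem:poisson}(b),(c) give
$$
\sqrt{p_j/(2\ell_j)}\le p_j\le C\sqrt{y+p_1+\dots+p_m},
$$
with $C$ independent of $p$. Hence, for bounded $y$, the zeros stay in a compact subset of the open orthant. The set of $y\ge0$ for which a zero exists is therefore closed. It is open by the implicit function theorem, and it is nonempty. So for every $y\ge0$ there is exactly one zero, and it depends smoothly on $y$.

{\em 3. The stable mode.} If $m=n$, or if $\theta_{m+1}=0$ (which forces $y=0$), step~2 finishes the proof. Otherwise let $\ell:=\ell_{m+1}$ and, along the curve of step~2, set
$$
\gamma(y):=\log\frac{2\ell R(\ell)}{|\theta_{m+1}|}.
$$
The second line of~\eqref{eq:psystem} says that $\gamma(y)\ge0$ and $y\gamma(y)=0$. We claim that
\begin{equation}\label{eq:claim}
\gamma(y)\le0\quad\Longrightarrow\quad\gamma'(y)>0 .
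\end{equation}
Given this, $\gamma(y_0)\ge0$ implies $\gamma(y)>0$ for all $y>y_0$, so at most one $y$ can qualify.

With $\mu:=(M_{j,m+1})_{j\le m}$, implicit differentiation gives $\gamma'=M_{m+1,m+1}+\mu^\top Z^{-1}\mu\ge M_{m+1,m+1}$. Take $v=\tilde v=e_{m+1}$ in~\eqref{eq:M}. A variance is at most the corresponding second moment, so
$$
\gamma'\ge\tfrac12\av{\phi\,(1-w_\epsilon-w_\delta)}{\ell},\qquad\text{where}\quad \frac1\phi=y+\sum_{j\le m}\frac{p_j\ell_j}{\ell}\cdot\frac{\ell^2+\omega^2}{\ell_j^2+\omega^2}.
$$
Now assume $\gamma(y)\le0$. Lemma~\ref{lem:poisson}(e) gives $\tau:=\ell_m/\ell>3$ and $U(\ell)U(\tau\ell)\ge2/(1+\tau)$. By Lemma~\ref{lem:compare}, $\av{1-w_\epsilon-w_\delta}{\ell}>0$. Since $\ell<\ell_j$ for all $j\le m$, the positive function $\phi$ is decreasing. So is $1-w_\epsilon-w_\delta$. Chebyshev's inequality for two decreasing functions yields
$$
\gamma'\ge\tfrac12\av{\phi}{\ell}\av{1-w_\epsilon-w_\delta}{\ell}>0,
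$$
which proves~\eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For nonzero $\xi\ge0$, Lemma~\ref{lem:poisson}(a) gives $\xi_j=p_j/F_p(\ell_j)$, so $p$ determines $\xi$. Moreover,
$$
2\ell_{m+1}F(\ell_{m+1})=\xi_{m+1}+\sum_{j\ne m+1}\frac{2\ell_{m+1}\xi_j}{\ell_{m+1}+\ell_j}.
$$
Hence $\xi$ solves~\eqref{eq:xi} if and only if $p$ solves~\eqref{eq:psystem}. An optimal pair exists by Lemma~\ref{lem:exist}, and it supplies a solution by Proposition~\ref{prop:necessary}. The solution is unique by Proposition~\ref{prop:unique}. Item~3 follows from Proposition~\ref{prop:critical}, and item~2 from the first formula in~\eqref{eq:dJ}.

By~\eqref{eq:gp}, every optimal pair has $|g_j|=g_j^*$ and $|h_j|=h_j^*$. By item~3, $\sgn\theta_j=(-1)^{j-1}$ for $j\le N$. Since $\zeta_1,\dots,\zeta_N$ have one sign, the pair is $N$-alternating. Conversely, any two $N$-alternating pairs with these magnitudes differ by a sign symmetry, so all of them are optimal.
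\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
By Lemma~\ref{lem:exist}, the infimum is the limit of $\Phi^*$ as $\epsilon,\delta\to\infty$. By Lemma~\ref{lem:poisson}(c), $U(\ell_j)\to1$ uniformly in $p$. So we may pass to the limit in~\eqref{eq:xi} and~\eqref{eq:value}. For $m=1$ and $\ell_2<\ell_1/3$, the limit of $\xi_2$ is $(\ell_1-3\ell_2)/(\ell_1+\ell_2)>0$.
\end{proof}

\section{Analysis of the gradient descent algorithm for symmetric, unstable systems}
The algorithm of~\cite{chen} evolves $B=bb^\top/\epsilon$ and $C=cc^\top/\delta$ by a double bracket equation. By~\cite[Theorem~1]{chen}, this is the negative gradient flow of $\Phi$ for the normal metric on pairs of rank one orthogonal projections. We use only this fact and the invariance of the metric under orthogonal conjugation. In this section, $b$ is identified with $-b$, and $c$ with $-c$.

The admissible set has $4^{m-1}$ connected components, which we call {\em chambers}. They are indexed by the signs of $(b_1,\dots,b_m)$ and of $(c_1,\dots,c_m)$, each up to an overall sign. By Lemma~\ref{lem:exist}, $\Phi$ attains a minimum on each chamber, and every forward trajectory stays in a compact part of its chamber. The limit points of a trajectory are equilibria.

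\subsection{The number of equilibria and the cost of collocation}

\begin{theorem}\label{thm:landscape}
Let $A$ satisfy~\eqref{eq:A} and have no eigenvalue in $(-\lambda_m/3,0)$. For all $\epsilon,\delta>0$, the following hold.
\begin{enumerate}
\item Each chamber contains exactly one equilibrium. It minimizes $\Phi$ on the chamber and attracts the whole chamber.
\item Among these $4^{m-1}$ equilibria, the optimal ones are the $2^{m-1}$ that are $m$-alternating. The most costly ones are those for which $b_1c_1,\dots,b_mc_m$ have one sign.
\item Suppose that $m=n\ge2$. Every admissible pair of the prescribed norms for which $b_1c_1,\dots,b_nc_n$ have one sign, and in particular every collocated one, satisfies
$$
\Phi(b,c)\ \ge\ \left(\frac{\lambda_1+\lambda_n}{\lambda_1-\lambda_n}\right)^{2(n-1)}\Phi^* .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
1. By Proposition~\ref{prop:critical}, every equilibrium is supported on $\{1,\dots,m\}$. Let $(g,h)$ and $(g',h')$ be distinct equilibria in one chamber, represented by vectors with equal signs. Let $\xi$ and $p$ belong to the first. Using $\xi$ as a test vector in~\eqref{eq:J},
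\begin{equation}\label{eq:convex}
J(\zeta')-J(\zeta)\ \ge\ 2\sum_{j\le m}p_j\left(\frac{\zeta_j}{\zeta_j'}-1\right)\ \ge\ -2\sum_{j\le m}p_j\log\frac{g_j'}{g_j}-2\sum_{j\le m}p_j\log\frac{h_j'}{h_j}.
\end{equation}
Apply $r-1\ge\log r$ to the ratio of each monomial of $E$ at $g'$ and at $g$. By Lemma~\ref{lem:coord},
$$
0=E(g')-E(g)\ge4\sum_{j\le m}q_j\log\frac{g_j'}{g_j}.
$$
The inequality is strict unless $g'=g$, because every $g_j^2$ occurs as a monomial. The same holds for $h$. Since $p=2\nu q$ with $\nu>0$, and likewise for $h$, \eqref{eq:convex} gives $J(\zeta')>J(\zeta)$. Exchanging the two equilibria gives the opposite inequality, a contradiction. So the minimizer on a chamber is its only equilibrium, and every trajectory in the chamber converges to it.

2. Sign symmetries act transitively on the chambers that share the signs of $(b_jc_j)_{j\le m}$ up to an overall sign. Each such class has $2^{m-1}$ chambers. The first claim thus follows from Theorem~\ref{thm:main}, where now $N=m$.

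For pairs supported on $\{1,\dots,m\}$, formulas~\eqref{eq:z} and~\eqref{eq:zzeta} give
$$
J=\sum_{i,j\le m}\frac{z_iz_j}{\ell_i+\ell_j},\qquad z_j=\frac1{\theta_j^2g_jh_j}.
$$
Take an equilibrium whose $z_j$ have one sign. By changing signs of entries of $c$, we can move it into any other class of chambers, and this strictly lowers $J$. The equilibria of that class cost no more than the pair so obtained.

3. Let $\kappa:=\big((\lambda_1+\lambda_n)/(\lambda_1-\lambda_n)\big)^{2(n-1)}$, so that $\theta_j^2\le1/\kappa$ for all $j$. Let $J^*$ be the optimal value of $J$. Apply Lemmas~\ref{lem:exist} and~\ref{lem:rectify} to the given pair, and discard the off-diagonal terms of $\eta^\top\Psi\eta$. This gives
$$
J^*\le Q(\eta)\le\sum_j\frac1{2\ell_j\zeta_j^2}=\sum_j\frac{\theta_j^2z_j^2}{2\ell_j}\le\frac1\kappa\sum_{i,j}\frac{z_iz_j}{\ell_i+\ell_j}=\frac{J(\zeta)}{\kappa},
$$
since the $z_j$ have one sign. As $\tr A^{-1}>0$ and $\kappa\ge1$, we conclude that $\Phi\ge\kappa J^*-\frac12\tr A^{-1}\ge\kappa\Phi^*$.
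\end{proof}

\begin{remark}
Suppose $b(0)$ and $c(0)$ are drawn independently and uniformly from their spheres. By Theorem~\ref{thm:main}, the flow reaches an optimal pair with probability at most $2^{1-m}$. Under the hypothesis of Theorem~\ref{thm:landscape}, this is the exact probability.
\end{remark}

\subsection{Reaching the global minimum}
We now drop the hypothesis on the stable eigenvalues.

\begin{theorem}\label{thm:algorithm}
Let $A$ satisfy~\eqref{eq:A} and let $\epsilon,\delta>0$. From any $m$-alternating pair of the prescribed norms, the flow converges to an equilibrium $(b^0,c^0)$. If the Hessian of $\Phi$ there is positive semidefinite, then $(b^0,c^0)$ is optimal. Otherwise $m<n$, and arbitrarily close to $(b^0,c^0)$ there are $(m+1)$-alternating pairs of the same norms and smaller cost. From any $(m+1)$-alternating pair of these norms and smaller cost, the flow converges to an optimal pair.
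\end{theorem}

\begin{proof}
For $r\ge m$, let $Y_r$ be the set of admissible pairs of the prescribed norms that are supported on $\{1,\dots,r\}$. It is the fixed point set of the sign symmetry $\diag(I_r,-I_{n-r})$, so it is invariant under the flow.

On pairs supported on $\{1,\dots,m\}$, $\Phi$ differs by a constant from the cost for $\diag(\lambda_1,\dots,\lambda_m)$. Apply Theorem~\ref{thm:landscape}, Lemma~\ref{lem:exist} and Proposition~\ref{prop:necessary} to that matrix. They show that the first run converges, and that its limit minimizes $\Phi$ among admissible pairs with this support and with $|b|^2\le\epsilon$, $|c|^2\le\delta$. They also show that, for a suitable sign of $c^0$, the limit has $\zeta\ge0$ and $\xi\ge0$ and satisfies the first line of~\eqref{eq:psystem}.

If $N=m$, then $(b^0,c^0)$ is optimal and its Hessian is positive semidefinite. Suppose that $N=m+1$. By Proposition~\ref{prop:unique}, the second line of~\eqref{eq:psystem} fails at $(b^0,c^0)$. So the form~\eqref{eq:second} with $j=m+1$ is negative in some direction, necessarily one with $\theta_{m+1}g_{m+1}h_{m+1}>0$. Thus the Hessian is not positive semidefinite. Since $\sgn\theta_{m+1}=(-1)^m$, a short curve in $Y_{m+1}$ leaving in this direction consists of $(m+1)$-alternating pairs of smaller cost.

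Start the flow at any $(m+1)$-alternating pair of smaller cost, with the sign of $c$ chosen so that $\zeta\ge0$. At a point of $Y_{m+1}$ with $b_{m+1}c_{m+1}=0$, setting $g_{m+1}=h_{m+1}=0$ preserves $J$ and does not increase the norms. Such a point therefore costs at least $\Phi(b^0,c^0)$. Hence the signs of the first $m+1$ entries of $b$ and $c$ are constant along the trajectory and at its limit points.

At a limit point, $\zeta_j>0$ for $j\le m+1$. For $j\le m$ we have $F(\ell_j)>0$ and $p_j>0$, so $\xi_j>0$. Thus $\xi\ge0$ and $\beta_j=1$ for all $j$. By~\eqref{eq:crit}, $p$ solves~\eqref{eq:psystem}. Proposition~\ref{prop:unique} and~\eqref{eq:gp} now determine the limit point uniquely, and it is optimal by Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}
For unstable symmetric systems with distinct nonzero eigenvalues, we have determined the best single actuator and single sensor for the LQG cost with identity weights, at all gains. The optimal pair is unique up to signs. It ignores every stable mode except possibly the slowest, and its modal products alternate. With several unstable modes, the gradient flow cannot correct a wrong sign pattern, but it reaches the optimum when initialized as in Theorem~\ref{thm:algorithm}.

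The proofs rely on the symmetry of $A$ and on the scalar return difference. They do not cover singular or nonsymmetric system matrices, general weights, or several actuators and sensors. Whether the optimal design still uses only a bounded number of stable modes in the last case is a natural next question.

\end{document}
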